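\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{result}{Result}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{note}{Note}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{A Sharp Weak-Instrument Threshold for Correlated Random Coefficient Panels with an Additive First Stage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how much an instrument must move the regressors in the correlated random coefficient panel model of Laage (2024). There are $d$ endogenous regressors, $T\ge d+2$ periods, and an additive first stage with continuously distributed errors. Suppose the instrument is bounded, is independent of these errors, satisfies Laage's invertibility assumption, and has strength $\pi_n\to0$. We show that uniformly consistent estimation of the average partial effect (APE) requires $n\pi_n^{2j}\to\infty$, for an integer $j$ determined by the first stage. The condition is also sufficient when the first stage is known and the slopes, control function and error variances are bounded. The exponent $j$ never exceeds $\lceil d/(T-1-d)\rceil$, and it equals this number whenever the instrument is a scalar exposure interacted with period effects. In the shortest admissible panel such an instrument needs $n\pi_n^{2d}\to\infty$, against $n\pi_n^2\to\infty$ with common slopes. We also characterize invertibility through the support of the instrument, and find the identified set of the APE when the instrument is independent of the first-stage errors.
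\end{abstract}

\section{Introduction}

In a correlated random coefficient (CRC) panel model, each unit has its own intercept and slopes,
\begin{equation}\label{eq:model}
y_{it}=x_{it}'\mu_i+\alpha_i+\epsilon_{it},\qquad i\le n,\ t\le T,
\end{equation}
and these may depend in any way on the regressors $x_{it}\in\R^d$. Laage (2024) identifies the average partial effect (APE) $\E(\mu_i)$ when $x_{it}$ is also correlated with $\epsilon_{it}$. Her argument uses control variables built from an instrument, and it allows the instrument to be correlated with $\mu_i$. Relevance of the instrument is expressed by an \textit{invertibility assumption} (IA): the unit-level residual-maker matrix must have a nonsingular mean given the control variables. She proves $\sqrt n$ asymptotic normality of a trimmed estimator for a fixed first stage and any $T\ge d+2$, under regularity conditions.

Instruments often explain a small share of the variation in the regressors. If the first-stage coefficients are of order $\pi$, a common slope is consistently estimable once the concentration parameter $n\pi^2$ diverges. One might hope that a better estimator would give the same guarantee in (\ref{eq:model}).

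The main contribution of this paper is to show that this is impossible in general, and to find the exact size of the gap. We consider additive first stages with continuously distributed errors, and bounded instruments that are independent of these errors and satisfy IA. Each such design has an integer exponent $j$, and every estimator has worst-case error of order at least $\min\{1,(n\pi^{2j})^{-1/2}\}$. This holds even if the first stage is known and the control function has any given number of bounded derivatives. Over all such designs,
\begin{equation}\label{eq:max}
\max j=\left\lceil\frac{d}{T-1-d}\right\rceil .
\end{equation}
The maximum is reached by every exposure design $x_{it}=\pi\gamma_tz_i+v_{it}$ with scalar $z_i$ that satisfies IA. With three regressors, such a design needs $n\pi^6\to\infty$ if $T=5$, $n\pi^4\to\infty$ if $T=6$, and $n\pi^2\to\infty$ if $T\ge7$. Under boundedness conditions we give an estimator that is consistent whenever $n\pi^{2j}\to\infty$. It uses either the true first stage or, under some smoothness, a $\sqrt n$ consistent estimate of it.

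The second contribution is to determine which additive designs satisfy IA. Laage gives a necessary order condition on the number of values of the instrument, and several sufficient conditions.\footnote{See her Results 3.3--3.7. We use the numbering of the version dated June 12, 2022.} With continuously distributed errors, IA is equivalent to a family of inequalities, one for each partition of the support of the instrument. The coarsest partition gives the textbook rank condition and the finest gives her order condition. When the instrument is independent of the errors, one particular partition also gives the identified set of the APE. In that case IA is necessary for identification of the APE itself, whereas her Result 3.1 establishes necessity for the control function.

Our results have limitations. They require an additive first stage in which every regressor has a continuously distributed error, so they do not cover discrete regressors or nonseparable selection equations. We treat point estimation only. Exponents above one arise only when $T\le2d$, and hence only with several endogenous regressors.

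\medskip

\textit{\textbf{Related literature.}} CRC panels with strictly exogenous regressors are analyzed by Chamberlain (1992), Arellano and Bonhomme (2012) and, recently, Botosaru and Powell (2026). Slow convergence in those models is caused by units whose regressors barely move; see Graham and Powell (2012), Sasaki and Ura (2021) and Chen, Jin and Ren (2026). Our lower bound applies to designs with no such units. Masten and Torgovitsky (2016) and Newey and Stouli (2018) study support conditions on instruments in cross-sectional random coefficient models. Drifting first stages follow Staiger and Stock (1997) and Hahn and Kuersteiner (2002), and Han (2020) uses them in a nonparametric control function model. We know of no earlier weak-instrument lower bound for (\ref{eq:model}).

For a finite support, the rank formula behind our characterization of IA is known in another language. It is an instance of the formula for generic sections of a family of subspaces, due to Lov\'asz (1977) in codimension one and Raz and Wigderson (2019) in general. We include a short derivation that covers infinite supports, using a differentiation argument in the spirit of Terracini's lemma. The new algebraic result is (\ref{eq:max}), which bounds the rate at which such a section degenerates as the subspaces coalesce.

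\medskip

Section \ref{sec:model} presents the model and the mechanism. Section \ref{sec:id} treats identification and Section \ref{sec:est} treats estimation. Proofs are in the Appendix.

\section{Model \& Intuition}\label{sec:model}

\subsection{The Differenced Model}

Let $X_i$ be the $T\times d$ matrix of regressors and $Z_i$ the vector of instruments of unit $i$. A dot denotes first differences over time, and $\Span$ denotes a column space. We often drop the index $i$. Throughout,
\[
N=T-1,\qquad m=T-1-d\ge1 .
\]

\begin{assumption}\label{as:model}
The vectors $(X_i,Z_i,\epsilon_i,\mu_i,\alpha_i)$ are i.i.d., (\ref{eq:model}) holds, and:
\begin{enumerate}
\item $X=b(Z)+V$ for an identified function $b$;
\item $\mu$ and $\epsilon$ are integrable, $\E(\epsilon_t)=0$, and $\E(\epsilon_t|Z,V)=f_t(V)$ for unknown functions $f_t$;
\item $\dot V$ has a Lebesgue density on $\R^{N\times d}$, and the law of $(Z,V)$ is absolutely continuous with respect to the product of its marginals.
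\end{enumerate}
\end{assumption}

Parts 1 and 2 describe the model of Laage's asymptotic analysis with all regressors endogenous. We call a law satisfying Assumption \ref{as:model} a \textit{structure}. Write $u_t=\epsilon_t-f_t(V)$, $g=(f_{t+1}-f_t)_{t\le N}$ and $B=\dot b(Z)$. Then
\begin{equation}\label{eq:diff}
\dot y=\dot X\mu+g(V)+\dot u,\qquad \dot X=B+\dot V,\qquad \E(\dot u|Z,V)=0,\qquad \E(g(V))=0 .
\end{equation}
The matrix $\dot X$ has full column rank almost surely. For a full-rank $N\times d$ matrix $W$, let $Q(W)=(W'W)^{-1}W'$ and $M(W)=I-WQ(W)$. Put $Q=Q(\dot X)$, $M=M(\dot X)$ and
\[
\cM(V)=\E(M|V).
\]
IA states that $\cM(V)$ is almost surely invertible. Under IA the equation $\E(M\dot y|V)=\cM(V)g(V)$ determines $g$, and then $\E(\mu|Z,V)=Q[\E(\dot y|Z,V)-g(V)]$ determines the APE.

\subsection{Two Regressors and Four Periods}\label{sec:intuition}

Let $d=2$ and $T=4$. Consider the units with $\dot V=v$, and suppose $\dot X=v+\pi zA$ for a scalar instrument $z$. Write $v_1,v_2$ and $a_1,a_2$ for the columns of $v$ and $A$. The only direction orthogonal to $\dot X$ is the cross product of its columns,
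\[
\nu(z)=\nu_0+\pi z\,\nu_1+\pi^2z^2\,\nu_2,
\]
where $\nu_0=v_1\times v_2$, $\nu_1=v_1\times a_2+a_1\times v_2$ and $\nu_2=a_1\times a_2$. Because the slopes may depend freely on $z$, mean outcomes reveal $g$ only through $\nu(z)'g$. The component of $g$ along $e=\nu_0\times\nu_1$ therefore enters with a coefficient of order $\pi^2$.

This component matters for the APE. Since $e$ is orthogonal to $\nu_0$, it equals $v\beta$ for some $\beta$, which is typically nonzero. Adding $e$ to $g$ and subtracting $Qe\approx\beta$ from the slopes changes the slopes by an amount of order one, but changes mean outcomes by only $O(\pi^2)$. Detecting this takes of the order of $\pi^{-4}$ observations. The formal results extend this argument to all $(d,T)$ and make it compatible with the restriction $\E(g(V))=0$.

\section{Identification Results}\label{sec:id}

\subsection{Content of the Invertibility Assumption}

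For a nonempty set $C$ of $N\times d$ matrices, define
\[
K(C)=\{\beta\in\R^d:\ B_1\beta=B_2\beta\text{ for all }B_1,B_2\in C\},\qquad r(C)=d-\dim K(C).
\]
The space $K(C)$ collects the combinations of regressors whose changes are not moved by the instrument within the group $B\in C$. Thus $r(C)$ is the usual first-stage rank in that group, after removing unit and period effects. For a nonempty set $\cB$ of matrices, let
\begin{equation}\label{eq:rho}
\rho(\cB)=\min_{\cP}\ \sum_{C\in\cP}\big[m+r(C)\big],
\end{equation}
where $\cP$ ranges over the finite partitions of $\cB$. We call the sum the \textit{cost} of $\cP$. The one-cell partition shows that $\rho(\cB)\le N$.

\begin{result}\label{r:rank}
Let Assumption \ref{as:model} hold and let $\cB_V$ be the support of $B$ given $V$. Then $\rank\cM(V)=\rho(\cB_V)$ almost surely. In particular, IA holds if and only if $\rho(\cB_V)=N$ almost surely.
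\end{result}

No genericity condition is placed on $b$. Two necessary conditions for $\rho(\cB)=N$ are the \textit{rank condition} $r(\cB)=d$ and Laage's \textit{order condition} $|\cB|\ge N/m$.

\begin{corollary}\label{c:suff}
The rank condition implies $\rho(\cB)=N$ if $T\ge2d+1$, or if $\cB$ has nonempty interior relative to its affine hull. The rank and order conditions together imply $\rho(\cB)=N$ if $T=2d$, or if $\cB$ lies on a line.
\end{corollary}

\subsection{Identified Set of the APE}

Among the minimizers in (\ref{eq:rho}) there is one, written $\cP^*$, that all the others refine (Lemma \ref{l:partition}). The identified set is the set of values of $\E(\mu)$ over the structures that generate a given law of $(y,X,Z)$.

\begin{result}\label{r:set}
Let Assumption \ref{as:model} hold with $Z$ independent of $V$, and let $\cB$ be the support of $B$. The identified set of the APE is the affine space
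\[
\E(\mu)+\sum_{C\in\cP^*}K(C).
\]
In particular, the APE is identified if and only if IA holds.
\end{result}

So a linear combination of the average slopes is identified exactly when it passes the usual rank test separately within every cell of $\cP^*$.

\subsection{Examples}

In these examples $Z$ is independent of $V$.

\textbf{\textit{Exposure designs.}} Let $x_{it}=\gamma_tz_i+v_{it}$ with $z_i$ scalar and $\gamma_t\in\R^d$. Then $B=zA$, where $A$ has rows $(\gamma_{t+1}-\gamma_t)'$. By Corollary \ref{c:suff}, IA holds if and only if $\rank A=d$ and $z$ takes at least $N/m$ values. The order condition is therefore attained for every $(d,T)$.

\textbf{\textit{Rank and order conditions do not suffice.}} Let $T\le2d-1$ and $\cB=\{A_0\}\cup\{zA_1:0\le z\le1\}$, with $\rank A_0=d$ and $\rank A_1=1$. Both conditions hold. The two displayed cells have cost $2m+1<N$, and no partition with several cells costs less. They thus form $\cP^*$. Since $K(\{A_0\})=\R^d$, no nonzero linear combination of the average slopes is identified.

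\textbf{\textit{Predetermined regressors.}} Let $x_{i\,t+1}=\Phi x_{it}+\eta_{i\,t+1}$. Suppose the innovations have a joint density and are independent of $Z_i=x_{i1}$, whose support has nonempty interior. Row $t$ of $B$ is the transpose of $\Phi^{t-1}(\Phi-I)x_{i1}$. Every finite partition of $\cB$ has a cell with the same affine hull as $\cB$, so $\cP^*$ has one cell. Under Assumption \ref{as:model} the identified set is $\E(\mu)+\ker(\Phi'-I)$, and IA holds exactly when $\Phi$ has no eigenvalue equal to one. This extends Laage's Result 3.7 to vector autoregressions.

\section{Estimation with a Weak Instrument}\label{sec:est}

We now multiply the first stage by a small number $\pi>0$.

\begin{assumption}\label{as:weak}
Assumption \ref{as:model} holds with $X=\pi b(Z)+V$. The function $b$ and the law of $(Z,V)$ do not depend on $\pi$ or $n$. The instrument is independent of $V$ and has compact support $\mathcal S_Z$, on which $b$ is continuous. The support $\cB$ of $B=\dot b(Z)$ satisfies $\rho(\cB)=N$.
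\end{assumption}

By Result \ref{r:rank}, IA holds for every $\pi>0$. Moreover $\cM(V)=\cM_\pi(\dot V)$, where $\cM_\pi(v)=\E[M(v+\pi B)]$. We write $a\asymp a'$ when each quantity is at most a constant multiple of the other.

\subsection{The Exponent of a Design}

\begin{result}\label{r:index}
Under Assumption \ref{as:weak} there are an integer $j\ge1$ and a nonzero polynomial $\varphi$, both determined by $\cB$, such that
\[
\lambda_{\min}(\cM_\pi(v))\asymp\pi^{2j}\quad\text{as }\pi\to0,
\]
uniformly on compact subsets of $\{v:\varphi(v)\ne0\}$. Moreover:
\begin{enumerate}
\item $j\le\lceil d/m\rceil$;
\item $m\binom{d_B+j}{j}\ge N$, where $d_B$ is the dimension of the affine hull of $\cB$;
\item $j=1$ if $\cB$ has nonempty interior in $\R^{N\times d}$.
\end{enumerate}
In particular, $j=\lceil d/m\rceil$ whenever $\cB$ lies on a line.
\end{result}

Together with the first example, this proves (\ref{eq:max}). All designs have $j=1$ if and only if $T\ge2d+1$. Part 3 covers the open-ball condition in Laage's Result 3.6. Part 2 shows that $j\ge2$ as soon as $m\,d_B<d$, however many values the instrument takes.

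Part 1 is the delicate statement. When $\cB$ is finite, terms in the expansion of $\cM_\pi$ can cancel across support points, and counting Taylor coefficients only bounds $j$ from below.

\subsection{Lower Bound}

For an integer $s\ge0$, let $\mathfrak S_s(\pi)$ be the set of structures with the first stage of Assumption \ref{as:weak} such that $\|\mu\|\le1$, $\E(u_t^2|Z,V)\le1$ for all $t$, and $g$ and its partial derivatives up to order $s$ are bounded in norm by one.

\begin{result}\label{r:lower}
Let Assumption \ref{as:weak} hold and fix $s\ge0$. There are $c_0,\pi_0>0$ such that, for all $n\ge1$ and $0<\pi\le\pi_0$,
\[
\inf_{\hat\mu}\ \sup_{P\in\mathfrak S_s(\pi)}P\left(\|\hat\mu-\E_P(\mu)\|\ge c_0\min\left\{1,\frac{1}{\sqrt n\,\pi^{j}}\right\}\right)\ge\frac14 .
\]
The infimum is over all estimators, including those that use $\pi$, $b$ and the law of $(Z,V)$. The bound still holds if the $u_{it}$ are required to be i.i.d.\ standard normal.
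\end{result}

Consider an exposure design with $T=d+2$, $d\ge2$ and $\pi_n=n^{-1/(2d)}$. The concentration parameter grows like $n^{1-1/d}$, yet no estimator of the APE is uniformly consistent. This is so even if $\dot V$ is confined to a small ball on which $\varphi\ne0$, so that $Q$ is bounded and $\cM_\pi$ is invertible at every point of the support.

\begin{note}
The loss comes from letting the slopes depend on the instrument. Suppose instead that $(\mu,V)$ is independent of $Z$, as with common slopes, and that $\E\|\dot V\|^2<\infty$. With $\tilde B=B-\E(B)$, the estimator $[\pi\E(\tilde B'\tilde B)]^{-1}n^{-1}\sum_i\tilde B_i'\dot y_i$ is unbiased by (\ref{eq:diff}), and its variance is $O(1/(n\pi^2))$.
\end{note}

\subsection{Definition of an Estimator and Consistency}

Split the sample into three parts of nearly equal size. From the $(X_i,Z_i)$ in the first part, obtain an estimate $\hat b$ of $\pi_nb$, and let $\hat B(z)$ be the first difference of $\hat b(z)$. Let $\hat\E$ denote averaging over the instruments in the second part. Put $\hat Q(z,v)=Q(v+\hat B(z))$, $\hat M(z,v)=M(v+\hat B(z))$ and
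\[
w(z,v)=\hat Q(z,v)-\hat\E[\hat Q(Z,v)]\ \hat\E[\hat M(Z,v)]^{-1}\hat M(z,v).
\]
These weights are a sample version of $\tilde Q=Q-\E(Q|V)\cM(V)^{-1}M$, whose trimmed form appears in Laage's asymptotic variance. Replace $w(\cdot,v)$ by zero if, somewhere on $\mathcal S_Z$, it is undefined or has norm above $\tau_n=n^{1/4}\pi_n^{-j/2}$. The estimator $\hat\mu$ is the average of $w(Z_i,\dot X_i-\hat B(Z_i))\,\dot y_i$ over the third part. Its trimming rule uses $\mathcal S_Z$ and the order of magnitude of $\pi_n^j$.

\begin{result}\label{r:upper}
Let Assumption \ref{as:weak} hold, $\pi_n\to0$ and $n\pi_n^{2j}\to\infty$.
\begin{enumerate}
\item If $\hat b=\pi_nb$, then $\hat\mu-\E(\mu)\to0$ in probability, uniformly over $\mathfrak S_0(\pi_n)$.
\item Suppose $\sup_{z\in\mathcal S_Z}\|\hat b(z)-\pi_nb(z)\|=O_P(n^{-1/2})$, and $V$ has a continuously differentiable density with integrable gradient. Then the same convergence holds uniformly over $\mathfrak S_1(\pi_n)$.
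\end{enumerate}
\end{result}

Least squares attains the rate in part 2 when $b$ is a linear combination of finitely many known bounded functions and $V$ has mean zero and finite variance.

\begin{note}
The rate in Result \ref{r:lower} cannot be increased in general. Suppose the first stage and the law of $Z$ are known, and $\dot V$ is supported on a compact set of full-rank matrices on which $\varphi\ne0$. Then $\tilde Q\dot X=I$, $\E(\tilde Q|V)=0$, and
\[
\E(\tilde Q\tilde Q'|V)=\E(QQ'|V)+\E(Q|V)\cM(V)^{-1}\E(Q|V)'=O(\pi^{-2j}).
\]
So $n^{-1}\sum_i\tilde Q_i\dot y_i$ is unbiased with variance $O(1/(n\pi^{2j}))$, uniformly over $\mathfrak S_0(\pi)$.
\end{note}

\section{Conclusion}

Panel data allow the instrument in a CRC model to be correlated with the slopes. For the additive designs studied here, this freedom leaves the usual relevance conditions unchanged when $T\ge2d+1$. In shorter panels, identification can require more than the rank condition. Consistency can require $n\pi^{2\lceil d/(T-1-d)\rceil}\to\infty$, and under Assumption \ref{as:weak} no design has a larger exponent.

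Two questions remain open. One is the exponent for nonseparable first stages. The other is the construction of confidence sets that remain valid when $n\pi^{2j}$ is bounded.

\appendix

\section{Algebraic Lemmas}

Let $v$ be an $N\times d$ matrix of indeterminates, $\F$ the field of real rational functions of its entries, and $\A=\F[[\pi]]$ the ring of formal power series. We work over a ring $\mathcal R$ that is $\F$, $\A$ or $\A/\pi^k\A$. Over $\F$ the symbol $\pi$ stands for $1$. In the other two cases a bar denotes reduction modulo $\pi$. Partial derivatives in the entries of $v$ act on all three rings, coefficient by coefficient.

A \textit{system} is a finite family of \textit{members} $(S_a,B_a)$, where $S_a$ is a subspace of $\R^d$ and $B_a$ is a real $N\times d$ matrix. Put $X_a=v+\pi B_a$.
\begin{itemize}
\item A \textit{solution} is a tuple $(e,(\beta_a)_a)$ with $e\in\mathcal R^N$, $\beta_a\in S_a\otimes\mathcal R$, and $X_a\beta_a=e$ for all $a$.
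\item A \textit{relation} is a tuple $(p_a)_a$ with $p_a\in\mathcal R^N$, $p_a'X_aS_a=0$ for all $a$, and $\sum_ap_a=0$.
\end{itemize}
Solutions and relations form the kernel and the left kernel of the matrix $\Lambda$ of the map
\[
(e,(\beta_a)_a)\mapsto(X_a\beta_a-e)_a .
\]
We call them \textit{exact} when $\mathcal R=\A$, and say they hold \textit{modulo $\pi^k$} when $\mathcal R=\A/\pi^k\A$. Since $v$ has full column rank, in a solution modulo $\pi^k$ the $\bar\beta_a$ have a common value $\bar\beta$, and $\bar e=v\bar\beta$. A solution over $\F$ or modulo $\pi^k$ can be represented by polynomials in $(v,\pi)$ after multiplication by a nonzero polynomial in $v$.

To \textit{merge} a subfamily $C$ is to replace it by the single member $(S_C,B_{a_0})$, where $a_0\in C$ and
\[
S_C=\Big\{\beta\in\bigcap_{a\in C}S_a:\ B_a\beta=B_{a_0}\beta\text{ for all }a\in C\Big\}.
\]
Every solution of the merged system gives a solution of the original system.

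\subsection{Differentiating a Solution}

\begin{lemma}\label{l:deriv}
Let $(e,(\beta_a))$ be a solution and fix $l\le d$. Let $\beta_{al}$ be coordinate $l$ of $\beta_a$. Let $\Gamma$ and $G_a$ be the Jacobians of $e$ and $\beta_a$ with respect to column $l$ of $v$. Then:
\begin{enumerate}
\item if $(p_a)$ is a relation, so is $(\beta_{al}p_a)$;
\item $(\Gamma e,(G_ae+\beta_{al}\beta_a))$ is a solution;
\item every column of $\prod_a(\Gamma-\beta_{al}I)$ is the first component of a solution.
\end{enumerate}
\end{lemma}

\begin{proof}
Differentiating $X_a\beta_a=e$ gives
\begin{equation}\label{eq:key}
\Gamma-\beta_{al}I=X_aG_a,
\end{equation}
and the columns of $G_a$ lie in $S_a\otimes\mathcal R$. For a relation, (\ref{eq:key}) yields $\beta_{al}p_a'=p_a'\Gamma$, and these vectors sum to zero. This proves 1. Multiplying (\ref{eq:key}) by $e$ and using $e=X_a\beta_a$ proves 2. The factors in 3 commute, so for each $a$ the product can be written with $X_aG_a$ as its first factor.
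\end{proof}

Over $\F$ or $\A$, a \textit{circuit} is a system that has a nonzero relation while none of its proper subfamilies does. A circuit has at least two members.

\begin{lemma}\label{l:circuit}
\begin{enumerate}
\item Over $\F$ or $\A$, in any solution of a circuit $C$ the $\beta_a$ are equal and belong to $S_C\otimes\mathcal R$.
\item Suppose that for any two members $a\ne b$ of a system over $\F$, some solution has $\beta_a\ne\beta_b$. Then the space of solutions has dimension $N-\sum_a(N-\dim S_a)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A nonzero relation of a circuit has $p_a\ne0$ for all $a$. By Lemma \ref{l:deriv}, $((\beta_{al}-\beta_{bl})p_a)_a$ is a relation for any $b$ and $l$. It vanishes at $b$, so it is zero. Hence the $\beta_a$ have a common value $\beta$. The equality $X_a\beta=X_b\beta$ then gives $B_a\beta=B_b\beta$, which proves 1.

Under the hypothesis of 2, the system contains no circuit and hence has no nonzero relation. So $\Lambda$ is onto, and the dimension of its kernel is as stated.
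\end{proof}

The next lemma will be used to handle the restriction $\E(g(V))=0$.

\begin{lemma}\label{l:nondeg}
Let $\lambda\in\R^N$ and $\omega\in\R^d$, and let the real weights $w_a>0$ sum to one.
\begin{enumerate}
\item If $\lambda'e+\sum_aw_a\omega'\beta_a=0$ for all solutions over $\F$, then $\omega'\beta_a=0$ for all such solutions and all $a$.
\item If $\lambda'\bar e+\omega'\bar\beta=0$ for all solutions modulo $\pi^k$, then $\omega'\bar\beta=0$ for all of them. If one of them has $\bar\beta\ne0$, then also $\lambda=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For 1, differentiating the identity gives $\lambda'\Gamma+\sum_aw_a\omega'G_a=0$. Applying the identity to the solution in Lemma \ref{l:deriv}(2) then leaves $\sum_aw_a\beta_{al}\,\omega'\beta_a=0$. Multiply by $\omega_l$ and sum over $l$ to get $\sum_aw_a(\omega'\beta_a)^2=0$. The $\omega'\beta_a$ are real rational functions, so each is zero.

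For 2, the same computation reduced modulo $\pi$ gives $\omega'\bar\beta=0$. Thus $\lambda'\bar e=0$ for all solutions, and by differentiation $\lambda'\bar\Gamma=0$. Lemma \ref{l:deriv}(3) now gives
\[
0=\lambda'\prod_a(\bar\Gamma-\bar\beta_lI)=(-\bar\beta_l)^q\lambda',
\]
where $q$ is the number of members. It remains to choose a solution and $l$ with $\bar\beta_l\ne0$.
\end{proof}

\subsection{The Partition Formula}

\begin{lemma}\label{l:partition}
Let $\cB$ be a nonempty set of real $N\times d$ matrices and $\mathcal E=\bigcap_{B\in\cB}\Span_{\F}(v+B)$. For $e\in\mathcal E$, let $\beta_B(e)$ be the unique solution of $(v+B)\beta=e$. Let $\cP^*$ be the partition of $\cB$ that groups together the matrices having the same map $\beta_B$. Then $\dim\mathcal E=N-\rho(\cB)$, the partition $\cP^*$ is finite and attains (\ref{eq:rho}), and every minimizer refines it.
\end{lemma}

For finite $\cB$, the dimension formula follows from Raz and Wigderson (2019, Theorem 5.5 and Section 7). One intersects the subspaces $\{(p,B'p):p\in\R^N\}$ with the generic subspace $\{(p,-v'p):p\in\R^N\}$ of codimension $d$. Their Corollary 3.2 gives uniqueness of the minimizer with fewest cells.

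\begin{proof}
Associate with a set $C\subset\cB$ the member $(K(C),B_C)$, where $B_C$ is any element of $C$. For a finite partition $\cP$, the solutions of the associated system inject into $\mathcal E$ through their first component. They form a space of dimension at least $N$ minus the cost of $\cP$. Hence $\dim\mathcal E\ge N-\rho(\cB)$. If $\dim\mathcal E$ equals $N$ minus the cost of $\cP$, then every $e\in\mathcal E$ arises in this way, so $\cP$ refines $\cP^*$.

For $C\in\cP^*$, the common value of $\beta_B(e)$ over $B\in C$ lies in $K(C)\otimes\F$. Any $q$ cells of $\cP^*$ therefore form a system satisfying the hypothesis of Lemma \ref{l:circuit}(2). Its solution space has nonnegative dimension, so $qm\le N$ and $\cP^*$ is finite. The solutions of the system of all cells correspond exactly to $\mathcal E$. By Lemma \ref{l:circuit}(2), $\dim\mathcal E$ equals $N$ minus the cost of $\cP^*$.
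\end{proof}

\subsection{Bounding the Order of Degeneration}

Over the principal ideal domain $\A$, the matrix $\Lambda$ has a Smith normal form whose nonzero entries are powers of $\pi$. The \textit{index} $\iota$ of the system is the largest exponent that occurs. The diagonal form gives two facts.
\begin{itemize}
\item[(F1)] For $k\ge1$, every solution modulo $\pi^{k+\iota}$ is congruent modulo $\pi^k$ to an exact solution. The same holds for relations.
\item[(F2)] If $\iota\ge1$, some solution modulo $\pi^\iota$ is not congruent modulo $\pi$ to an exact solution, and some relation modulo $\pi^\iota$ is nonzero modulo $\pi$.
\end{itemize}
To prove $\iota\le k$, it is thus enough to show that every solution modulo $\pi^{k+1}$ is congruent modulo $\pi$ to an exact one.

\begin{lemma}\label{l:q}
A system with $q$ members has index at most $q-1$.
\end{lemma}

\begin{proof}
We use induction on $q$. If $q=1$ then $\Lambda$ is onto and the index is zero. Let $q\ge2$.

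\textit{Case 1: some proper subfamily $C$ is a circuit over $\A$.} Put $c=|C|\ge2$ and take a solution modulo $\pi^q$. By induction and (F1), its restriction to $C$ is congruent modulo $\pi^{q-c+1}$ to an exact solution of $C$. By Lemma \ref{l:circuit}(1), it thus gives a solution modulo $\pi^{q-c+1}$ of the system in which $C$ is merged. That system has $q-c+1<q$ members. By induction, the solution is congruent modulo $\pi$ to an exact solution of the merged system, and hence of the original one.

\textit{Case 2: no proper subfamily has a nonzero exact relation.} Suppose $\iota\ge q$. Take a solution $(e,(\beta_a))$ and a relation $(p_a)$ as in (F2), with representatives in $\A$.

The $\beta_a$ are all congruent modulo $\pi$. Suppose they were also congruent modulo $\pi^2$. As $\iota\ge2$, the coefficient of $\pi$ in $X_a\beta_a\equiv e$ would show that $B_a\bar\beta$ does not depend on $a$. Then $\beta_a=\bar\beta$ would define an exact solution with the same reduction modulo $\pi$, contrary to (F2). So for some $l$ the $\beta_{al}$ fall into at least two classes modulo $\pi^2$.

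Let $C$ be a class containing a member with $\bar p_a\ne0$, and put $c=|C|<q$. By repeated use of Lemma \ref{l:deriv}(1),
\[
\tilde p_a=p_a\prod_{b\notin C}(\beta_{al}-\beta_{bl})
\]
is a relation modulo $\pi^\iota$. It is zero outside $C$. For $a\in C$, each of the $q-c$ factors is $\pi$ times a unit of $\A$. Dividing by $\pi^{q-c}$ gives a relation of $C$ modulo $\pi^{\iota-q+c}$, hence modulo $\pi^c$, that is nonzero modulo $\pi$. By induction and (F1), $C$ has a nonzero exact relation. This is a contradiction.
\end{proof}

\begin{lemma}\label{l:sharp}
A system with $S_a=\R^d$ for all $a$ has index at most $\lceil d/m\rceil$.
\end{lemma}

\begin{proof}
Let $\mathcal I$ be a maximal subfamily with no nonzero exact relation, and put $q=|\mathcal I|$. Over the fraction field of $\A$, the left kernels of the $X_a$ for $a\in\mathcal I$ are independent subspaces of dimension $m$. So $qm\le N$.

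Suppose first that $qm=N$. Then $\mathcal I$ has no nonzero exact solution. By Lemma \ref{l:q} applied to $\mathcal I$, every solution of the whole system modulo $\pi^q$ has $\bar e=0$, and hence is zero modulo $\pi$. The index is at most $q-1=d/m$.

Suppose now that $qm<N$, so that $q\le\lceil d/m\rceil$. We show that the index is at most $q$. By Lemma \ref{l:q} we may assume that $\mathcal I$ is not the whole system. For each $a\notin\mathcal I$, choose a circuit $C_a\subset\mathcal I\cup\{a\}$; it contains $a$. Let $c\le q+1$ be the largest size of these circuits. Link two members if they lie in a common $C_a$, and consider the connected components. Each component meets $\mathcal I$, and one of them contains at least $c-1$ members of $\mathcal I$. There are thus at most $q-c+2$ components.

Take a solution modulo $\pi^{q+1}$. By Lemma \ref{l:q}, (F1) and Lemma \ref{l:circuit}(1), modulo $\pi^{q-c+2}$ its vectors $\beta_b$, $b\in C_a$, are equal and lie in $S_{C_a}\otimes\A$. On a component $D$ they are therefore equal modulo $\pi^{q-c+2}$ and lie in $S_D\otimes\A$ modulo that power, because $S_D$ is the intersection of the real subspaces $S_{C_a}$ with $C_a\subset D$.

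Merging each component gives a solution modulo $\pi^{q-c+2}$ of a system with at most $q-c+2$ members. By Lemma \ref{l:q} it is congruent modulo $\pi$ to an exact solution.
\end{proof}

\section{Proofs of Results in Section \ref{sec:id}}

\begin{proof}[Proof of Result \ref{r:rank}]
Fix real matrices $B_1,\dots,B_k$. A polynomial matrix in $v$ has its rank over $\F$ at every real $v$ outside a null set. By Lemma \ref{l:partition}, for Lebesgue almost every real $v$,
\begin{equation}\label{eq:finite}
\dim\bigcap_{a\le k}\Span(v+B_a)=N-\rho(\{B_1,\dots,B_k\}).
\end{equation}
Now let $B_1,B_2,\dots$ be conditionally i.i.d.\ copies of $B$ given $V$. For each $k$, the law of $(B_1,\dots,B_k,V)$ is absolutely continuous with respect to the product of its marginals. By Fubini's theorem, (\ref{eq:finite}) holds almost surely at $v=\dot V$ for all $k$. The intersections decrease with $k$ and stabilize, both over $\R$ and over $\F$. So, writing $\cB_\infty=\{B_1,B_2,\dots\}$,
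\[
\dim\bigcap_{a\ge1}\Span(\dot V+B_a)=N-\rho(\cB_\infty)\quad\text{almost surely.}
\]
This intersection is almost surely $\ker\cM(V)$. Indeed, it is contained in the kernel because $k^{-1}\sum_{a\le k}M(\dot V+B_a)\to\cM(V)$. The reverse inclusion follows from $e'\cM(V)e=\E(\|Me\|^2|V)$, applied to a basis of the kernel.

Finally, $\cB_\infty$ is almost surely a dense subset of $\cB_V$. The function $\rho$ is monotone under inclusion. The closures of the cells of a finite partition of $\cB_\infty$ cover $\cB_V$, and taking closures leaves $r$ unchanged. Hence $\rho(\cB_\infty)=\rho(\cB_V)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:suff}]
Under the rank condition, a cell with the same affine hull as $\cB$ costs $N$. This covers the one-cell partition. If $T\ge2d+1$, any other partition costs at least $2m\ge N$. If $\cB$ has nonempty relative interior, every finite partition has a cell with full affine hull. If $\cB$ lies on a line, the same is true unless all cells are singletons, and then the order condition applies. If $T=2d$, then $N=2m+1$ and the order condition gives $|\cB|\ge3$. Two cells then cost at least $2m+1$, and three or more cost at least $3m\ge N$.
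\end{proof}

\begin{proof}[Proof of Result \ref{r:set}]
Write $\mathcal K=\sum_{C\in\cP^*}K(C)$. If $B\in\cB$ agrees with $B_C$ on $K(C)$, then $\beta_B=\beta_{B_C}$ in Lemma \ref{l:partition}, so $B\in C$. The finitely many cells of $\cP^*$ are therefore closed, hence relatively open in $\cB$. Each has a probability $w_C>0$.

\textit{The identified set is contained in $\E(\mu)+\mathcal K$.} Almost surely, $\bigcap_C(\dot V+B_C)K(C)$ is contained in $\ker\cM(V)$ and has dimension at least $N-\rho(\cB)$. By Result \ref{r:rank} the two spaces are equal.

Take two observationally equivalent structures, with control functions $g,\tilde g$ and conditional mean slopes $\theta,\tilde\theta$ given $(Z,V)$. By (\ref{eq:diff}), $\dot X(\theta-\tilde\theta)=\tilde g(V)-g(V)$. Multiplying by $M$ and conditioning on $V$ gives $\tilde g(V)-g(V)\in\ker\cM(V)$. On the event $B\in C$ this vector lies in $\dot XK(C)$, so $\theta-\tilde\theta\in K(C)$. Taking expectations proves the inclusion.

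\textit{Every point is attained.} Consider polynomial solutions $(e,(\beta_C))$ over $\F$ of the system $(K(C),B_C)_{C\in\cP^*}$, and smooth compactly supported functions $\psi$. Let $\mathcal W\subset\R^N\times\R^d$ be the span of the vectors
\[
\E\Big[\psi(\dot V)\Big(e(\dot V),\ \sum_Cw_C\beta_C(\dot V)\Big)\Big].
\]
Let $(\lambda,\omega)$ be orthogonal to $\mathcal W$. The polynomial $\lambda'e+\sum_Cw_C\omega'\beta_C$ vanishes almost surely at $\dot V$, hence identically. By Lemma \ref{l:nondeg}(1), $\omega'\beta_C=0$ for all solutions. Replacing each $K(C)$ by $K(C)\cap\omega^\perp$ thus leaves the solutions unchanged. Lemma \ref{l:circuit}(2) applies to both systems, and comparing dimensions gives $K(C)\subset\omega^\perp$ for every $C$. It follows that $(0,\delta)\in\mathcal W$ for every $\delta\in\mathcal K$.

By independence of $Z$ and $V$, the corresponding linear combination gives bounded functions $e^*(V)$ and $\beta^*(Z,V)$ with $\dot X\beta^*=e^*$, $\E(e^*)=0$ and $\E(\beta^*)=\delta$. Set
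\[
\tilde\mu=\mu-\beta^*,\qquad \tilde\alpha=\alpha+x_1'\beta^*,\qquad \tilde\epsilon_t=\epsilon_t+\sum_{t'<t}e^*_{t'}(V).
\]
This is a structure with the same outcomes and with APE $\E(\mu)-\delta$.

Finally, if $\rho(\cB)=N$ then $\cP^*=\{\cB\}$ and $K(\cB)=\{0\}$. If $\rho(\cB)<N$ then every cell of $\cP^*$ has $r(C)<d$, so $\mathcal K\ne\{0\}$.
\end{proof}

\section{Proofs of Results in Section \ref{sec:est}}

\begin{proof}[Proof of Result \ref{r:index}]
\textit{Reduction to a finite system.} Choose finitely many $B_a\in\cB$ such that every polynomial of degree at most $d$ that vanishes at all $B_a$ vanishes on $\cB$. On the finite-dimensional space of such polynomials $h$, the seminorms
\[
\sup_{\cB}|h|,\qquad (\E\,h(B)^2)^{1/2},\qquad \Big(\sum_ah(B_a)^2\Big)^{1/2}
\]
have the same null space and are therefore equivalent.

By the Cauchy--Binet formula, $\det(W'W)\|M(W)e\|^2$ is the sum of the squared maximal minors of $(W,e)$. For $W=v+\pi B$, each minor has degree at most $d$ in $B$. Hence, for $v$ in a compact set of full-rank matrices, all small $\pi$ and all $e\in\R^N$,
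\begin{equation}\label{eq:equiv}
e'\cM_\pi(v)e\ \asymp\ \sup_{B\in\cB}\|M(v+\pi B)e\|^2\ \asymp\ \min_{(\beta_a)}\sum_a\|(v+\pi B_a)\beta_a-e\|^2 .
\end{equation}
Let $j$ be the index of the system $(\R^d,B_a)_a$. By Result \ref{r:rank} and (\ref{eq:equiv}), its matrix $\Lambda$ has full column rank at some real $(v,\pi)$. So it has no nonzero exact solution. Any nonzero $\beta\in\R^d$ gives a solution modulo $\pi$, so $j\ge1$.

\textit{Order of the eigenvalue.} Let $L$ be the number of columns of $\Lambda$, and let $o_k$ be the smallest order in $\pi$ of its $k\times k$ minors. These minors are polynomials in $(v,\pi)$, and the Smith form gives $j=o_L-o_{L-1}$. Choose an $L\times L$ minor with leading term $\varphi_1(v)\pi^{o_L}$. By Cramer's rule, the smallest singular value of $\Lambda$ is at least a constant times $\pi^j$ for small $\pi$, uniformly on compact sets where $\varphi_1\ne0$. With (\ref{eq:equiv}) this gives the lower bound on $\lambda_{\min}$.

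By (F2) there is a polynomial solution modulo $\pi^j$ with $\bar e\ne0$. Inserting it in (\ref{eq:equiv}) gives the upper bound wherever $\bar e(v)\ne0$. We take $\varphi(v)=\varphi_1(v)\det(v'v)\|\bar e(v)\|^2$.

\textit{Part 1} is Lemma \ref{l:sharp}.

\textit{Part 2.} Fix $v$ with $\varphi(v)\ne0$. For $W$ near zero, let $U(W)$ be an $N\times m$ matrix, smooth in $W$, whose columns are an orthonormal basis of $\Span(v+W)^\perp$. Let $U_j$ be its Taylor polynomial of degree $j$. For fixed $\pi$, the map $B\mapsto U_j(\pi B)'e$, restricted to the affine hull of $\cB$, depends linearly on $e$ and lies in a space of dimension $m\binom{d_B+j}{j}$. If this number were less than $N$, the map would vanish for some unit vector $e_\pi$. Then
\[
e_\pi'\cM_\pi(v)e_\pi=\E\|U(\pi B)'e_\pi\|^2=O(\pi^{2j+2}),
\]
a contradiction. For $d_B=1$ the inequality reads $j\ge d/m$, so $j=\lceil d/m\rceil$ by part 1.

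\textit{Part 3.} In a solution modulo $\pi^2$, the coefficient of $\pi$ shows that $(B_a-B_b)\bar\beta\in\Span_{\F}(v)$ for all $a,b$. The $B_a$ have the same affine hull as $\cB$, so their differences span $\R^{N\times d}$. If $\bar\beta\ne0$, this forces $\Span_{\F}(v)=\F^N$, which is false. Hence $j\le1$.
\end{proof}

\begin{proof}[Proof of Result \ref{r:lower}]
We first construct a perturbation of the control function, and then apply Le Cam's two-point method.

Use the finite system of the preceding proof. Fix $l$ such that some solution modulo $\pi^j$ has $\bar\beta_l\ne0$. Consider the vectors
\[
\E\big[\psi(\dot V)\,(\bar e(\dot V),\bar\beta_l(\dot V))\big]\in\R^{N+1},
\]
formed from polynomial solutions modulo $\pi^j$ and smooth functions $\psi$ with compact support in the set of full-rank matrices. These vectors span $\R^{N+1}$. Indeed, if $(\lambda,\omega_l)$ is orthogonal to all of them, then $\lambda'\bar e+\omega_l\bar\beta_l$ vanishes almost surely at $\dot V$, hence identically, for every solution. Lemma \ref{l:nondeg}(2) gives $\omega_l=0$ and $\lambda=0$.

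Choose $N+1$ pairs $(\psi_k,e_k)$ whose vectors form a basis, and put $g_{k,\pi}(V)=\psi_k(\dot V)e_k(\dot V,\pi)$. As $\pi\to0$, $Q(v+\pi B)e_k(v,\pi)$ converges to the vector $\bar\beta(v)$ of the $k$th solution, uniformly over $B\in\cB$ and the support of $\psi_k$. So the matrix with columns $(\E(g_{k,\pi}),\E(Qg_{k,\pi})_l)$ converges to an invertible matrix. For small $\pi$ there is thus a linear combination $g_\pi$ of the $g_{k,\pi}$, with uniformly bounded coefficients, such that
\[
\E(g_\pi)=0,\qquad \E(Qg_\pi)_l=1,\qquad \E\|Mg_\pi\|^2=O(\pi^{2j}).
\]
The last property follows from (\ref{eq:equiv}). The vector $Qg_\pi$, the function $g_\pi$ and its derivatives up to order $s$ are bounded uniformly in small $\pi$.

For $\gamma\ge0$, define a structure $P_\gamma$ by
\[
\mu=-\gamma Qg_\pi(V),\qquad \alpha=-x_1'\mu,\qquad \epsilon_t=\gamma\sum_{t'<t}(g_\pi(V))_{t'}+u_t,
\]
where the $u_t$ are i.i.d.\ standard normal and independent of $(Z,V)$. It belongs to $\mathfrak S_s(\pi)$ when $\gamma$ is below a fixed constant, and coordinate $l$ of its APE is $-\gamma$. Under $P_\gamma$,
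\[
y_t=\gamma\sum_{t'<t}(Mg_\pi)_{t'}+u_t .
\]
The Kullback--Leibler divergence between the laws of the observed sample under $P_\gamma$ and $P_0$ is therefore $O(n\gamma^2\pi^{2j})$.

Take $\gamma=2c_0\min\{1,(\sqrt n\,\pi^j)^{-1}\}$ with $c_0$ small enough that $P_\gamma\in\mathfrak S_s(\pi)$ and the divergence is at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Any estimator then has error at least $\gamma/2$, with probability at least $1/4$, under one of the two structures.
\end{proof}

\begin{proof}[Proof of Result \ref{r:upper}]
Note that $\tau_n/\sqrt n\to0$ and $\tau_n\pi_n^j\to\infty$. Put $\Delta=\pi_nb-\hat b$. It suffices to argue conditionally on the first part of the sample, on the event $\sup_z\|\Delta(z)\|\le c_1n^{-1/2}$, for an arbitrary fixed $c_1$. Let $\chi(v)$ be the indicator that $w(\cdot,v)$ was not replaced by zero.

For an observation in the third part, write $\hat v=\dot X-\hat B(Z)=\dot V+\dot\Delta(Z)$. Since $\dot X=\hat v+\hat B(Z)$,
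\[
w(Z,\hat v)\dot y=\chi(\hat v)\mu+w(Z,\hat v)\,[g(V)+\dot u].
\]
Given the first two parts, $\hat\mu$ has variance $O(\tau_n^2/n)=o(1)$. Its bias is at most
\begin{equation}\label{eq:bias}
P(\chi(\hat v)=0)+\big\|\E[w(Z,\hat v)g(V)]\big\| .
\end{equation}

In part 1 of the result, $\hat v=\dot V$. In part 2, let $f_V$ be the density of $V$. Given $Z$, a change of variables moves the shift $\Delta(Z)$ from the arguments of $\chi$ and $w$ to those of $f_V$ and $gf_V$. The gradients of these two functions are bounded in $L^1$, uniformly over $\mathfrak S_1(\pi_n)$. Replacing $\hat v$ by $\dot V$ in (\ref{eq:bias}) therefore changes it by $O(\tau_n/\sqrt n)$. We make this replacement and bound the two terms.

\textit{Second term.} Fix $v$ at which $\hat Q(\cdot,v)$ is defined. By construction $\hat\E[w(Z,v)]=0$. The entries of $w(\cdot,v)$ have $L^2$ norm at most $\tau_n$. They belong to the space of bounded functions in the span of the entries of $\hat Q(\cdot,v)$ and $\hat M(\cdot,v)$. This space has dimension at most $N(N+d)$ and does not depend on the second part of the sample. If $(h_k)$ is an orthonormal basis of it in $L^2$, each entry of $\E[w(Z,v)]$ is almost surely at most
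\[
\tau_n\Big(\sum_k\big(\E h_k-\hat\E h_k\big)^2\Big)^{1/2}
\]
in absolute value. This bound has mean $O(\tau_n/\sqrt n)$, uniformly in $v$. As $Z$ is independent of $V$ and $\|g\|\le1$, the second term is $o_P(1)$.

\textit{First term.} Fix $v$ with $\varphi(v)\ne0$. The law of large numbers applies to the finite-dimensional polynomial space used for (\ref{eq:equiv}). So, with probability tending to one, (\ref{eq:equiv}) holds with $\hat\E[M(v+\pi_nB)]$ in place of $\cM_{\pi_n}(v)$, and all its terms are at least a constant times $\pi_n^{2j}\|e\|^2$. Moreover,
\[
\sup_z\|\hat M(z,v)-M(v+\pi_n\dot b(z))\|=O(n^{-1/2})=o(\pi_n^j).
\]
Write $\hat\cM=\hat\E[\hat M(Z,v)]$. By the triangle inequality there is a constant $c_2>0$, depending on $v$, such that with probability tending to one, for all $e$,
\[
c_2\,\pi_n^{2j}\|e\|^2\le e'\hat\cM e\qquad\text{and}\qquad c_2\sup_z\|\hat M(z,v)e\|^2\le e'\hat\cM e .
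\]
Taking $e=\hat\cM^{-1}x$ gives $\sup_z\|\hat M(z,v)\hat\cM^{-1}\|=O(\pi_n^{-j})$. Since $\hat Q(\cdot,v)$ is bounded, the untrimmed weights are $O(\pi_n^{-j})=o(\tau_n)$. Thus $\chi(v)=1$ with probability tending to one. By dominated convergence, the first term is $o_P(1)$.

None of these bounds depends on the structure within the stated class, so the convergence is uniform.
\end{proof}

\end{document}
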